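\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{A first moment proof of the exact phase transition\\
of backtrack-free search in Models RB and RD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An instance of a constraint satisfaction problem is backtrack-free if
its variables can be ordered so that a search along that ordering
never reaches a dead-end, whichever consistent values it picks. Li,
Liu and Xu located the threshold of this property in the random Models
RB and RD, which have $n$ variables, domain size $n^\alpha$ and
$rn\ln n$ constraints of arity $k$ and tightness $p$: it is
$r=-\alpha/(k\ln(1-p))$. We give a short, self-contained proof of
their theorem, for both models and all constants $\alpha>0$, $0<p<1$
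and $k\ge2$. The only probabilistic tools are Markov's inequality and
the union bound. Both sides of the threshold follow from one upper
bound on the number of constraints inside a set of variables.
\end{abstract}

\section{Introduction}

A constraint satisfaction problem (CSP) asks for values of some
variables that respect a given list of constraints. Backtracking
search assigns the variables one at a time, and undoes earlier choices
when the next variable has no value left. An instance is
\emph{backtrack-free} if, under a suitable ordering of the variables,
this can never happen. Such an instance is solved by a single greedy
pass along that ordering.

Freuder \cite{F1982} showed that backtrack-freeness follows from
enough local consistency, measured against the width of the constraint
graph. For random binary CSPs, backtrack-free search was studied by
Smith \cite{S2001} and by Dyer, Frieze and Molloy \cite{DFM2003}. Li,
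Liu and Xu \cite{LLX2008} found its exact threshold
$r_{bf}=-\frac{\alpha}{k\ln(1-p)}$ in the Models RB and RD of Xu and
Li \cite{XL2000,XL2006}, for all constants $\alpha>0$, $0<p<1$ and
$k\ge2$. Here we give a simpler proof of that result
(Theorem~\ref{thm:main}).

The argument in \cite{LLX2008}, which is the only earlier one we know,
is written for Model RD. It estimates two quantities from both sides:
the width of the constraint hypergraph, and the level of a local
property called variable-centered consistency (see also
\cite{LLX2013}). Most of the effort goes into the case $r>r_{bf}$.
There a deletion process is analysed in the configuration model to
find a core of large minimum degree, so that every ordering has a
heavily constrained variable. The neighbourhood of that variable is
then examined, with an appeal to the second moment method, and a
failure probability is summed over all $n!$ orderings.

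Our proof needs none of these steps, because it never locates the
dead-end. In a backtrack-free instance, the first $xn$ variables have a
consistent assignment, and every such assignment extends to a
solution. We test just one of them, chosen by looking only at the
constraints among those variables. If $r>r_{bf}$ and the constant $x$
is close to $1$, the expected number of solutions extending it is
$e^{-\Omega(n\ln n)}$, and there are at most $2^n$ sets of variables to
consider. All that is needed from the hypergraph is that no set
contains many more constraints than expected. The same fact gives the
ordering used when $r<r_{bf}$, and it has a proof of a few lines.

Several ingredients are borrowed. For $r<r_{bf}$ we keep the plan of
\cite{LLX2008}: a minimum degree ordering \cite{F1982,MB1983}, then a
union bound that goes back to \cite[Lemma~2]{XL2006}. We arrange it so
that it covers both models at once. Xu and Li
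\cite[Theorem~5]{XL2006} counted the expected extensions of a random
assignment to a small random set of variables, near the satisfiability
threshold. In \cite{XL2001} they studied the expected size of each
level of the search tree under a fixed ordering. Uniform bounds on the
number of constraints inside a set are standard
\cite[Lemma~1]{XL2006}, and Wu and Xu \cite{WX2026} apply one to the
initial segments of all orderings, to bound search trees for SAT from
below. Ours is proved by the familiar method of factorial moments
\cite{SSS1995}. What we add is the use of one partial assignment per
set to exclude all orderings right down to $r_{bf}$, and the reduction
of the whole theorem to one hypergraph inequality.

Section~\ref{sec:pre} contains the definitions.
Section~\ref{sec:csp} derives the threshold from the hypergraph
inequality, and Section~\ref{sec:graph} proves that inequality.
Section~\ref{sec:disc} has some remarks on the statement and the
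proof.

\section{Preliminaries}\label{sec:pre}

An instance $\phi$ has a set $V$ of $n$ variables, each with domain
$\{1,\dots,d\}$, and a list of $m$ constraints. A constraint consists
of a \emph{scope}, which is a set of $k$ variables, and a
\emph{relation}, which says which of the $d^k$ tuples of values on the
scope are \emph{compatible}. The scopes, with multiplicity, form the
\emph{constraint hypergraph} $HG$. A constraint is \emph{inside}
$S\subseteq V$ if its scope is a subset of $S$, and $m(S)$ denotes the
number of such constraints. An assignment to $S$ is \emph{consistent}
if it is compatible with every constraint inside $S$. A
\emph{solution} is a consistent assignment to $V$.

We call $\phi$ \emph{backtrack-free under} an ordering
$u_1,\dots,u_n$ of $V$ if, for each $1\le i\le n$, every consistent
assignment to $\{u_1,\dots,u_{i-1}\}$ extends to a consistent
assignment to $\{u_1,\dots,u_i\}$. It is \emph{backtrack-free} if this
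holds under some ordering, which may depend on all of $\phi$. Given an
ordering, let $\mathcal C_i$ be the set of constraints whose last
variable is $u_i$. The \emph{width} of the ordering is
$\max_i|\mathcal C_i|$, and the width of $HG$ is the least width of an
ordering.

Fix constants $\alpha,r>0$, $0<p<1$ and an integer $k\ge2$. In both
random models, $d=n^\alpha$ and $m=rn\ln n$, and the scopes are
independent uniform $k$-subsets of $V$. The relations are independent
of each other and of the scopes. In \emph{Model RD} each tuple is
compatible independently with probability $1-p$. In \emph{Model RB}
the compatible tuples form a uniform set of size $M=(1-p)d^k$. The
numbers $d$, $m$ and $M$ may be rounded either way. We write
\[
\lambda=-\ln(1-p),\qquad r_{bf}=\frac{\alpha}{k\lambda}.
\]
An event holds \textbf{whp} if its probability tends to $1$ as
$n\to\infty$. Throughout, $n$ is large, and all error terms are bounded
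in terms of $n$ and the fixed constants alone.

Apart from their independence, we use one property of the relations.
Suppose that $b$ tuples of a constraint have been inspected, where
$0\le b<d$, and $a$ of them were compatible. A further tuple is then
compatible with probability $1-p$ in Model RD and $(M-a)/(d^k-b)$ in
Model RB. Since $k\ge2$, in either model this probability is
\begin{equation}\label{eq:tuple}
1-p+O(1/d)=e^{-\lambda+o(1)}.
\end{equation}

We also use one property of the scopes. Let
$L=\lceil(\ln n)^{2/3}\rceil$, so that $L=o(\ln n)$ and
$\ln n=o(L^2)$. Call $HG$ \emph{evenly spread} if
\begin{equation}\label{eq:spread}
m(S)\le\Big(\frac{|S|}{n}\Big)^k m+2L|S|
\qquad\text{for all }S\subseteq V.
\end{equation}
Lemma~\ref{lem:spread} shows that this holds \textbf{whp}.

\section{The threshold of backtrack-freeness}\label{sec:csp}

In the next two lemmas the hypergraph is fixed, and only the relations
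are random. They may come from either model.

\begin{lem}\label{lem:below}
If $HG$ is evenly spread and $r<r_{bf}$, then $\phi$ is backtrack-free
with probability $1-o(1)$.
\end{lem}

\begin{proof}
By averaging and \eqref{eq:spread}, every nonempty $S\subseteq V$ has a
variable that occurs in at most
\[
\frac{k\,m(S)}{|S|}\le t:=\frac{km}{n}+2kL=(kr+o(1))\ln n
\]
of the constraints inside $S$. Let $u_n$ be such a variable for $V$,
let $u_{n-1}$ be one for $V\setminus\{u_n\}$, and so on. This ordering
depends only on $HG$, and $|\mathcal C_i|\le t$ for all $i$.

Fix $i$ and an assignment $c$ to the variables other than $u_i$ that
occur in $\mathcal C_i$. Try the values $1,\dots,d$ for $u_i$ in turn.
Each trial inspects one new tuple of every constraint in
$\mathcal C_i$, and succeeds if all these tuples are compatible. By
\eqref{eq:tuple}, whatever the earlier trials revealed, a trial
succeeds with probability at least
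$e^{-(\lambda+o(1))t}=n^{-kr\lambda+o(1)}$. So all $d$ trials fail with
probability at most
\[
\big(1-n^{-kr\lambda+o(1)}\big)^d
\le\exp\big(-n^{\alpha-kr\lambda+o(1)}\big).
\]
Here $\alpha-kr\lambda>0$, and there are at most
$nd^{kt}=\exp(O(\ln^2n))$ pairs $(i,c)$. Hence, with probability
$1-o(1)$, every pair has a successful trial. In that case $\phi$ is
backtrack-free under $u_1,\dots,u_n$.
\end{proof}

The second lemma is the main point of the paper.

\begin{lem}\label{lem:above}
If $HG$ is evenly spread and $r>r_{bf}$, then $\phi$ is backtrack-free
with probability $o(1)$.
\end{lem}

\begin{proof}
Since $kr\lambda>\alpha$ and $(1-x^k)/(1-x)\to k$ as $x\to1$, we can
fix a constant $x\in(0,1)$ with
\[
\gamma:=r\lambda(1-x^k)-\alpha(1-x)>0.
\]
For each set $S$ of $s=\lfloor xn\rfloor$ variables, let $c_S$ be the
lexicographically first consistent assignment to $S$, if there is one
(the variables being numbered in advance). Let $A_S$ be the event that
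$c_S$ exists and extends to a solution. If $\phi$ is backtrack-free
under some ordering, then $A_S$ holds for the set $S$ of its first $s$
variables. Indeed, the empty assignment extends step by step to $S$, so
$c_S$ exists, and $c_S$ extends step by step to $V$.

Now fix $S$ and reveal the relations of the constraints inside $S$.
They determine whether $c_S$ exists and, if so, what it is. By
\eqref{eq:spread}, the number of other constraints is
\begin{equation}\label{eq:outside}
m-m(S)\ge(1-x^k)m-2Ln=(1-x^k-o(1))\,rn\ln n .
\end{equation}
Their relations are independent of each other and of what was revealed.
Each of the $d^{n-s}$ extensions of $c_S$ to $V$ is compatible with any
one of them with probability $e^{-\lambda+o(1)}$, by \eqref{eq:tuple}
with $b=0$. Therefore
\[
\Pr(A_S)\le d^{\,n-s}\,e^{-(\lambda+o(1))(m-m(S))}
\le e^{-(\gamma-o(1))\,n\ln n}.
\]
The sum of this bound over the at most $2^n$ sets $S$ is $o(1)$.
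\end{proof}

Together the two lemmas give the theorem of Li, Liu and Xu
\cite[Theorem~3.5]{LLX2008}.

\begin{thm}\label{thm:main}
Let $\alpha>0$, $r>0$, $0<p<1$ and the integer $k\ge2$ be constants,
and let $r_{bf}=-\frac{\alpha}{k\ln(1-p)}$. For a random instance
$\phi$ of Model RB or of Model RD,
\[
\lim_{n\to\infty}\Pr(\phi\text{ is backtrack-free})=
\begin{cases}
1 & \text{if } r<r_{bf},\\
0 & \text{if } r>r_{bf}.
\end{cases}
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:spread}, $HG$ is evenly spread \textbf{whp}.
Condition on $HG$ and apply Lemma~\ref{lem:below} or
Lemma~\ref{lem:above}, whose bounds are uniform over all evenly spread
hypergraphs.
\end{proof}

\section{Density and width of random hypergraphs}\label{sec:graph}

It remains to prove \eqref{eq:spread}. One calculation handles sets of
all sizes.

\begin{lem}\label{lem:spread}
For all constants $r>0$ and $k\ge2$, the random hypergraph $HG$ is
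evenly spread \textbf{whp}.
\end{lem}

\begin{proof}
Fix a set $S$ of size $s\ge1$, and put $\mu=(s/n)^km$ and $h=Ls$. Let
$Y$ count the sequences of $h$ distinct constraints inside $S$. The
scopes fall inside $S$ independently, each with probability
$\binom sk/\binom nk\le(s/n)^k$, so $\mathbf E(Y)\le\mu^h$. If
$m(S)>\mu+2h$, then $Y=\prod_{j=0}^{h-1}(m(S)-j)\ge(\mu+h)^h$. By
Markov's inequality, then $(1+y)^L\ge Ly$, and then $k\ge2$,
\[
\Pr\big(m(S)>\mu+2h\big)
\le\Big(1+\frac h\mu\Big)^{-Ls}
\le\Big(\frac{\mu}{Lh}\Big)^{s}
\le\Big(\frac{sm}{n^2L^2}\Big)^{s}.
\]
There are at most $(en/s)^s$ sets of size $s$. So \eqref{eq:spread}
fails with probability at most
\[
\sum_{s\ge1}\Big(\frac{em}{nL^2}\Big)^s,
\]
which is $o(1)$ because $m/n=O(\ln n)=o(L^2)$.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete. It used no lower
bound on the width, but both width estimates of
\cite[Lemmas~4.1 and~4.2]{LLX2008} come out as a by-product.

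\begin{cor}\label{cor:width}
For all constants $r>0$, $k\ge2$ and $\epsilon>0$, the width of $HG$
lies between $(1-\epsilon)kr\ln n$ and $(1+\epsilon)kr\ln n$
\textbf{whp}.
\end{cor}

\begin{proof}
Suppose that $HG$ is evenly spread. The ordering built in the proof of
Lemma~\ref{lem:below} exists for every $r$ and gives the upper bound.
For any ordering and any constant $x\in(0,1)$, the estimate
\eqref{eq:outside}, which also holds for every $r$, bounds
$\sum_{i>xn}|\mathcal C_i|$ from below. So some $|\mathcal C_i|$ is at
least $\big(\frac{1-x^k}{1-x}-o(1)\big)r\ln n$. Take $x$ close to $1$.
\end{proof}

\section{Discussions}\label{sec:disc}

The proof shows why $r_{bf}$ is exactly a $1/k$ fraction of the density
$r_{cr}=\alpha/\lambda$, which is the satisfiability threshold when
$\alpha>1/k$ and $k\ge1/(1-p)$ \cite{XL2000}. The whole instance has
$r\ln n$ constraints per variable. A small constant fraction of the
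variables, however it is chosen, meets nearly $kr\ln n$ constraints per
variable or more, and must satisfy all of them if it is assigned last.
The first moment bound for that block therefore takes effect at a
density $k$ times smaller.

The proofs in \cite{LLX2008} work with a local form of
backtrack-freeness. It asks for a value of $u_i$ for every consistent
assignment to the other variables of $\mathcal C_i$, whether or not
that assignment extends to $\{u_1,\dots,u_{i-1}\}$.
Theorem~\ref{thm:main} holds for this form too. The proof of
Lemma~\ref{lem:below} finds a value for every assignment to those
variables. Conversely, the local form implies the one defined in
Section~\ref{sec:pre}, so Lemma~\ref{lem:above} excludes it.

Finally, testing one assignment per set avoids a difficulty in the
original argument. Lemma~3.4 of \cite{LLX2008} multiplies, over
$n^{\Omega(\ln n)}$ assignments around a variable, the probabilities
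that they extend to that variable. These events involve common tuples
and are not independent. In fact the resulting bound, of the form
$\exp(-n^{\Omega(\ln n)})$, is too small: in Model RD all tuples of all
constraints are compatible with probability
$(1-p)^{md^k}\ge\exp(-n^{O(1)})$, and then every assignment extends.
Lemma~\ref{lem:above} needs no independence between different
assignments, and it confirms the threshold as stated in
\cite{LLX2008}.

\end{document}
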